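\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}

\pdfoutput=1
\hideLIPIcs
\nolinenumbers

\title{Orienting Two Combinator Equations by a Ground-Total Order is Undecidable}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Orienting Two Combinator Equations}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Equational logic and rewriting}
\keywords{term rewriting, total termination, weighted path order, combinators}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\renewcommand{\AA}{\mathcal{A}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\ST}{\mathcal{S}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\RT}{\mathsf{R}}
\newcommand{\val}{\mathrm{val}}
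\newcommand{\tree}{\mathrm{tree}}

\begin{document}

\maketitle

\begin{abstract}
Generalized weighted path orders provide a ground-total reduction order that
orients the equations of the combinators $\m{S}$ and $\m{K}$, the former from
right to left.  We show that no algorithm extends this to all combinators.  It
is undecidable whether some ground-total reduction order orients the defining
equations of two given untyped proper combinators, where the direction of each
equation may be chosen freely.  This holds even for pairs that are orientable
by a simplification order, and for which either no ground-total reduction order
works or a weighted path order over a computable algebra on the natural numbers
does.
\end{abstract}

\section{Introduction}

Ordered completion and superposition require a reduction order that is total on
ground terms.  No such order orients the equation of the combinator $\m{S}$ in
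its usual direction, and Bhayat and Reger~\cite{BR20} obtain that direction by
giving up closure under certain contexts.  Saito and
Hirokawa~\cite{SH26a,SH26b} use the other direction.  They point out that a
ground-total monotonic generalized weighted path order (MGWPO) satisfies
\begin{align*}
x\,z\,(y\,z) &> \m{S}\,x\,y\,z
&
\m{K}\,x\,y &> x
\end{align*}
and that it can be found automatically~\cite[Section~2]{SH26a}.  In this note
we ask whether a suitable order can be found for any finite set of proper
combinators that has one.  The answer is negative already for two combinators,
one oriented like $\m{S}$ and the other like $\m{K}$.  It remains negative
whichever class of orders is searched.

The closest earlier results concern arbitrary term rewrite systems (TRSs).
Zantema~\cite{Zan95} showed that total termination, that is, compatibility with
a ground-total reduction order, is undecidable.  Geser, Middeldorp, Ohlebusch
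and Zantema~\cite{GMOZ97} extended this to simply terminating systems with one
rule.  Their reductions store an instance of Post's correspondence problem
(PCP) in the function symbols of the rules.  This is not available for
combinator equations: one side is a constant applied to distinct variables, and
the other side contains only variables.  We instead store the instance in the
\emph{positions} at which the variables occur.

\section{Ground-Total Orders}
\label{sec:gt}

Terms are built from variables, finitely many constants and a binary
application symbol $\cdot$, which we write as juxtaposition associating to the
left.  A \emph{reduction order} is a well-founded order on terms that is closed
under contexts and substitutions.  It is \emph{ground total} if any two
distinct ground terms are comparable, and it is a \emph{simplification order}
if every term is greater than its proper subterms.  A TRS contained in a
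simplification order is called \emph{simply terminating}.

\begin{definition}
A \emph{combinator equation} has the form $\m{Z}\,x_1 \cdots x_n \approx t$,
where $\m{Z}$ is a constant, $x_1,\ldots,x_n$ are distinct variables, and $t$
is built from these variables by application alone.  In a set of combinator
equations, different equations define different constants.  An order $>$
\emph{orients} such a set if $s > t$ or $t > s$ holds for each of its equations
$s \approx t$.
\end{definition}

Our ground-total orders are weighted path orders (WPOs).  An algebra on an
ordered set is \emph{weakly monotone} if its operations preserve $\geqslant$ in
each argument, and \emph{strictly simple} if the value of an operation exceeds
each of its arguments.  We write $s >_\AA t$ if the value of $s$ in $\AA$
exceeds that of $t$ under every assignment.  Only the following known fact is
needed.

\begin{theorem}[\cite{YKS15,SH26a}]
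\label{thm:wpo}
Let $\AA$ be a weakly monotone and strictly simple algebra on a well-ordered
set.  The WPO induced by $\AA$ and a total precedence is a ground-total
reduction order that contains $>_\AA$.
\end{theorem}

Such a WPO is a generalized Knuth--Bendix order~\cite{MZ97}, so it belongs to
the KBO-like subclass of MGWPOs identified in~\cite{SH26a}.  It is decidable on
ground terms if $\AA$ is computable.

\begin{example}
The inequalities for $\m{S}$ and $\m{K}$ can also be obtained from
\cref{thm:wpo} if non-linear polynomials are admitted.  Take the positive
integers with $x \cdot_\AA y = xy + 1$ and $\m{S}_\AA = \m{K}_\AA = 1$.  They
then amount to $xyz^2 + xz + yz + 2 > xyz + yz + z + 1$ and $xy + y + 1 > x$.
In contrast, no reduction order orients $\m{W}\,x\,y \approx x\,y\,y$, since
substituting $\m{W}$ for both variables makes the two sides equal.
\end{example}

The direction of an equation is often forced.  The first item below is
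standard~\cite{FZ96}.

\begin{lemma}
\label{lem:basic}
Let $>$ be a ground-total reduction order and
$\m{Z}\,x_1 \cdots x_n \approx t$ a combinator equation.
\begin{enumerate}
\item Every ground term is greater than its proper subterms.  Moreover,
$C[s] > C[s']$ implies $s > s'$ for all ground contexts $C$ and ground terms
$s, s'$.
\item If the last variable $x_n$ occurs at least twice in $t$, then
$\m{Z}\,x_1 \cdots x_n > t$ does not hold.
\item If some $x_i$ does not occur in $t$, then $t > \m{Z}\,x_1 \cdots x_n$
does not hold.
\end{enumerate}
\end{lemma}
\begin{proof}
The first item follows by totality, since $s > C[s]$ would give an infinite
descending sequence and $s \leqslant s'$ implies $C[s] \leqslant C[s']$.
For the second, let $u$ be $\m{Z}$ applied to $n-1$ copies of $\m{Z}$.  Let
$\sigma$ map $x_n$ to $u$ and all other variables to $\m{Z}$.  The left-hand
side becomes $u\,u$.  The term $t\sigma$ has a subterm $t_1\,t_2$ such that $u$
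occurs in both $t_1$ and $t_2$, and so $t\sigma \geqslant u\,u$.
For the third, substitute $\m{Z}$ for all variables except $x_i$, and the
resulting instance of $t$ for $x_i$.  Then the right-hand side is a proper
subterm of the left-hand side.
\end{proof}

We can now state the main result.  Its first item shows that ground totality is
the only obstacle to orienting the constructed equations.

\begin{theorem}
\label{thm:main}
From a PCP instance $I$ one can compute two combinator equations
\[
\EE = \{\, \m{A}\,x_n \cdots x_0 \approx P,\;\;
           \m{B}\,x_{n-1} \cdots x_0 \approx Q \,\}
\]
such that the following statements hold for the TRS
\[
\RR = \{\, P \to \m{A}\,x_n \cdots x_0,\;\;
           \m{B}\,x_{n-1} \cdots x_0 \to Q \,\}.
\]
\begin{enumerate}
\item $\RR$ is simply terminating.
\item If $I$ has no solution, then $\RR$ is contained in a ground-total WPO
induced by a computable, weakly monotone and strictly simple algebra on $\NN$.
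\item If $I$ has a solution, then no ground-total reduction order orients
$\EE$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:pi}
Deciding whether a finite set of combinator equations is oriented by some
ground-total reduction order is $\Pi^0_1$-complete, already for sets of two
equations.
\end{corollary}
\begin{proof}
Hardness follows from \cref{thm:main} and the $\Sigma^0_1$-completeness of
PCP~\cite{Pos46}.  For membership, fix one of the finitely many choices of
directions.  We look for a total order on ground terms that is closed under
contexts, has the subterm property, and contains all ground instances of the
directed equations.  Its existence is necessary by \cref{lem:basic}.  It is
also sufficient: such an order is well-founded because the signature is
finite~\cite{Der82}, and it extends to a reduction order by comparing all
ground instances.  The requirements form a computable set of propositional
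clauses, whose satisfiability is a $\Pi^0_1$ statement by compactness.
\end{proof}

The unsolvable PCP instances are not recursively enumerable, so
\cref{thm:main} also limits procedures that may fail or diverge.

\begin{corollary}
\label{cor:incomplete}
Consider any procedure that accepts a set of combinator equations only if some
ground-total reduction order orients it.  Then it fails to accept some set of
two equations that is oriented by a ground-total WPO over a computable algebra
on $\NN$.
\end{corollary}

This covers every search for MGWPOs whose side conditions are verified by an
algorithm.  Adding further reduction triples or richer interpretations cannot
make such a search complete.

The rest of the note proves \cref{thm:main} for a fixed instance $I$.  We turn
$I$ into a string rewrite system (\cref{sec:srs}), encode this system by words
over two letters (\cref{sec:two}), and read these words as positions in $P$ and
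$Q$ (\cref{sec:comb}).

\section{String Rewriting}
\label{sec:srs}

A \emph{cycle} of a string rewrite system (SRS) is a non-empty rewrite sequence
from a word to itself.  An \emph{action} of an alphabet on a non-empty totally
ordered set $X$ assigns an order-preserving bijection of $X$ to each letter.  A
word acts by composition, its rightmost letter first.  We say that the action
\emph{weakly orients} a rule $\ell \to r$ if $\ell(x) \geqslant r(x)$ for all
$x \in X$, and that it \emph{strictly orients} the rule if $\ell(x) > r(x)$ for
all $x \in X$.  The action is \emph{computable} if $X$, its order and the
bijections are.  Note that $X$ need not be well-founded.  Products of ordered
sets are always ordered lexicographically.

Since letters act by bijections, we need an encoding of PCP in a group, where
failed attempts at a solution might cancel each other.  Bell and
Potapov~\cite{BP10} prevent this by cycling through several copies of the
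alphabet.  We use their idea together with an explicit potential function.

\begin{lemma}
\label{lem:relative}
One can compute a finite SRS $\WW$ and a subset $\ST \subseteq \WW$ with the
following properties.
\begin{enumerate}
\item If $I$ has a solution, then $\WW$ has a cycle that uses a rule of $\ST$.
\item Otherwise, some computable action weakly orients $\WW$ and strictly
orients $\ST$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I$ consist of pairs $(\alpha_j,\beta_j)$ of non-empty words over $\Gamma$.
For $i \in \ZZ/12\ZZ$ let $F_i$ be the free group on a fresh copy of $\Gamma$,
and let $w^{(i)} \in F_i$ be the copy of $w \in \Gamma^*$.  Let $F$ be the free
product of the twelve groups, and $G = F \times F$.  We consider the graph with
the vertices $\m{p}_i, \m{q}_i$ and the following edges labelled in $G$, for
all $i$, $j$ and $a \in \Gamma$:
\begin{align*}
\m{p}_i &\xrightarrow{(\alpha_j^{(i)},\,\beta_j^{(i)})} \m{p}_i
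&
\m{p}_i &\xrightarrow{(1,\,1)} \m{q}_i
&
\m{q}_i &\xrightarrow{(a^{(i)},\,a^{(i)})^{-1}} \m{q}_i
&
\m{q}_i &\xrightarrow{(\alpha_j^{(i+1)},\,\beta_j^{(i+1)})} \m{p}_{i+1}
\end{align*}
Edges of the last kind are called \emph{advancing}.  The letters of $\WW$ are
the vertices, the generators of the two factors of $G$, and the inverses of
these generators.  The system $\WW$ contains both directions of the relations
of the usual finite monoid presentation of $G$: a letter cancels with its
inverse, and letters from different factors commute.  In addition, for each
edge from $\m{s}$ to $\m{s}'$ with label $\delta$ it contains the rule
$\m{s} \to \delta^{-1}\,\m{s}'\,\delta$, where $\delta$ and $\delta^{-1}$ are
spelled as words.  The set $\ST$ consists of the rules of the advancing edges.

Suppose that
$w = \alpha_{j_1} \cdots \alpha_{j_r} = \beta_{j_1} \cdots \beta_{j_r}$ with
$r \geqslant 1$.  Starting from $\m{q}_i$, follow the edges for
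$j_r,\ldots,j_1$, move to $\m{q}_{i+1}$, and follow the loops for the letters
of $w$ from first to last.  This rewrites $\m{q}_i$ to a word
$\gamma^{-1}\,\m{q}_{i+1}\,\gamma$ in which $\gamma$ denotes the unit of $G$,
and hence further to $\m{q}_{i+1}$.  Twelve such rounds form the desired cycle.

Now suppose that $I$ has no solution.  Given $i$, every $x \in F$ factors
uniquely as $x_0 x_1 \cdots x_r$ with $x_t \in F_{i_t}$, where $i_0 = i$,
consecutive indices differ, and only $x_0$ may be trivial.  We put $x[i] = x_0$
and
\[
\psi_i(x) = \sum_{t=1}^{r} \bigl(6 - ((i_{t-1} - i_t) \bmod 12)\bigr),
\]
with residues taken in $\{1,\ldots,11\}$.  Left multiplication by an element of
$F_i$ does not change $\psi_i(x)$.  When $i$ is replaced by $i+1$, there are
three cases.
\begin{itemize}
\item If $x[i] \neq 1$, then the sum gains the summand $6 - 1$.
\item If $x[i] = 1$ and $x[i+1] \neq 1$, then it loses the summand $6 - 11$.
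\item If $x[i] = x[i+1] = 1$, then it is empty or its first summand decreases
by $1$.
\end{itemize}
Thus $\psi_{i+1}(x) - \psi_i(x)$ is $5$ in the first two cases and at least
$-1$ in the third.

Let $\gamma = (x,y) \in G$.  We call $(\m{p}_i,\gamma)$ \emph{good} if
$(x[i],y[i])$ is a non-empty product of pairs
$(\alpha_j^{(i)},\beta_j^{(i)})$, and $(\m{q}_i,\gamma)$ \emph{good} if
$x[i] \neq y[i]$.  Both properties are decidable.  For
$\m{s} \in \{\m{p}_i,\m{q}_i\}$ define
\[
\Psi(\m{s},\gamma) = \psi_i(x) + \psi_i(y) +
\begin{cases}
3 & \text{if $(\m{s},\gamma)$ is good,}\\
0 & \text{otherwise.}
\end{cases}
\]
We claim that $\Psi(\m{s},\gamma) \leqslant \Psi(\m{s}',\delta\gamma)$ for
every edge from $\m{s}$ to $\m{s}'$ with label $\delta$, and that the
inequality is strict for advancing edges.  A non-advancing edge preserves the
two values of $\psi_i$.  It also preserves goodness; for the edge from
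$\m{p}_i$ to $\m{q}_i$ this is because $I$ has no solution.  Consider an
advancing edge from $\m{q}_i$.  If $x[i]$, $y[i]$, $x[i+1]$ and $y[i+1]$ are
all trivial, then $(\m{q}_i,\gamma)$ is not good and
$(\m{p}_{i+1},\delta\gamma)$ is good, so $\Psi$ grows by at least
$-1 - 1 + 3 = 1$.  Otherwise it grows by at least $5 - 1 - 3 = 1$.  This proves
the claim.

The free group $F$ has a decidable total order that is invariant under left
multiplication, for instance the Magnus order~\cite{CR16}.  Hence so does $G$.
On $X = G \times \ZZ$, let a group letter $\delta$ map $(\gamma,t)$ to
$(\delta\gamma,t)$, and let a vertex $\m{s}$ map $(\gamma,t)$ to
$(\gamma, t - \Psi(\m{s},\gamma))$.  This is a computable action, and the
relations of $G$ hold in it.  The word $\delta^{-1}\,\m{s}'\,\delta$ maps
$(\gamma,t)$ to $(\gamma, t - \Psi(\m{s}',\delta\gamma))$, so the claim gives
the remaining inequalities.
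\end{proof}

A reduction order must decrease at every step.  We therefore make the weak
steps consume fuel, which is restored after a strict step.

\begin{lemma}
\label{lem:strict}
One can compute a finite SRS $\UU$, whose rules $\ell \to r$ satisfy
$|\ell| = |r|$ and $\ell \neq r$, with the following properties.
\begin{enumerate}
\item If $I$ has a solution, then $\UU$ has a cycle.
\item Otherwise, some computable action strictly orients $\UU$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first make the rules of \cref{lem:relative} length-preserving.  Add a blank
letter that acts as the identity, add rules to $\WW$ that swap it with any
other letter in both directions, and pad the shorter side of each rule with
blanks.  A cycle survives if all its words are padded to a common length.  So
both properties of \cref{lem:relative} are preserved.

Take three fresh letters $\bullet$, $\circ$ and $\star$.  The system $\UU$
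consists of the following rules, for all old letters $a$ (including the blank),
all $\ell \to r \in \WW$ and all $\ell' \to r' \in \ST$:
\begin{align*}
{\bullet}\,\ell &\to {\circ}\,r
&
{\bullet}\,a &\to a\,{\bullet}
&
a\,{\circ} &\to {\circ}\,a
&
{\bullet}\,{\circ} &\to {\circ}\,{\bullet}
\\
{\bullet}\,\ell' &\to {\star}\,r'
&
a\,{\star} &\to {\star}\,a
&
{\circ}\,{\star} &\to {\star}\,{\bullet}
&
{\star} &\to {\bullet}
\end{align*}
Let $w_0 \to \cdots \to w_n = w_0$ be a cycle of $\WW$ that uses $\ST$.  We may
assume that its last step does so.  The rules in the first row give
${\circ}^i\,{\bullet}^{n-i}\,w_i \to^+
{\circ}^{i+1}\,{\bullet}^{n-i-1}\,w_{i+1}$:
the rightmost $\bullet$ travels to the redex and returns as $\circ$.  Hence we
obtain the cycle
\[
{\bullet}^n\,w_0 \to^* {\circ}^{n-1}\,{\bullet}\,w_{n-1}
\to^+ {\circ}^{n-1}\,{\star}\,w_0
\to^* {\star}\,{\bullet}^{n-1}\,w_0 \to {\bullet}^n\,w_0.
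\]

For the second item, let the fresh letters act trivially on the set $X$ of
\cref{lem:relative}.  On $X \times \ZZ \times \ZZ^4$ let each letter $b$ map
$(x,n,v)$ to $(b(x), n+1, v + v_b(n))$, where $v_a(n) = 0$ for old letters $a$
and
\begin{align*}
v_\star(n) &= (1,-n,0,0)
&
v_\bullet(n) &= (0,0,1,n)
&
v_\circ(n) &= (0,0,0,-n).
\end{align*}
This is a computable action.  The rule ${\bullet}\,\ell' \to {\star}\,r'$
strictly decreases the component in $X$.  Every other rule weakly decreases
that component and preserves the component in $\ZZ$.  Moreover, it strictly
decreases the component in $\ZZ^4$, as the following table shows.
\begin{center}
\begin{tabular}{lc}
rules & first coordinate that changes (downwards) \\
\hline
${\star} \to {\bullet}$ & 1 \\
$a\,{\star} \to {\star}\,a$, \; ${\circ}\,{\star} \to {\star}\,{\bullet}$ & 2 \\
${\bullet}\,\ell \to {\circ}\,r$ & 3 \\
${\bullet}\,a \to a\,{\bullet}$, \; $a\,{\circ} \to {\circ}\,a$, \;
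${\bullet}\,{\circ} \to {\circ}\,{\bullet}$ & 4
\end{tabular}
\end{center}
Hence all rules are strictly oriented.
\end{proof}

\section{Two Letters}
\label{sec:two}

Positions in applicative terms are words over $\{\LL,\RT\}$, where $\LL$
selects the function and $\RT$ the argument of an application.  In
$\m{Z}\,x_n \cdots x_0$ the variable $x_N$ is located at $\LL^N\RT$.  So a
combinator equation only relates positions to words of this special form.  Our
plan is to split each rule of $\UU$ into two halves that meet at such a word.

Let $\ell_j \to r_j$ ($1 \leqslant j \leqslant J$) be the rules of $\UU$.  We
add fresh letters $c_1,\ldots,c_J$ and $\iota$, and define
\begin{align*}
U_j &= c_j\,\iota^{d_j}\,\ell_j
&
V_j &= c_j\,\iota^{d_j}\,r_j
\end{align*}
with exponents $d_j \geqslant 0$ such that $|U_1| < \cdots < |U_J|$.  We
identify the enlarged alphabet with $\{1,\ldots,m\}$, and put $h = 4m + 1$ and
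$k = 2h$.  For a letter $a$, let $e(a)$ be the word of length $4k$ over
$\{\LL,\RT\}$ that has $\RT$ exactly at the indices
\[
0, \qquad k + p, \qquad 2k + h, \qquad 3k + h + p,
\qquad\text{where } p = m + a.
\]
Indices are counted from the left, starting at $0$.  The code words $e(a)$ are
pairwise distinct, begin with $\RT$ and end with $\LL$.  We extend $e$ to a
homomorphism and put $N_j = |e(U_j)| = |e(V_j)|$.  Note that
$8k \leqslant N_1 < \cdots < N_J$.

\begin{definition}
\label{def:admissible}
A strict order $\succ$ on $\{\LL,\RT\}^*$ is \emph{admissible} if the following
conditions hold for all words $w, w', z$ and all $1 \leqslant j \leqslant J$.
\begin{enumerate}
\item $|w| > |w'|$ implies $w \succ w'$.
\item $w \succ w'$ implies $\LL w \succ \LL w'$ and $\RT w \succ \RT w'$.
\item $e(U_j)\,\RT\,z \succ \LL^{N_j}\,\RT\,z \succ e(V_j)\,\RT\,z$.
\end{enumerate}
\end{definition}

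An admissible order is well-founded, since only finitely many words lie below
any given word.  If totality is not required, then the solvability of $I$ does
not matter.

\begin{lemma}
\label{lem:partial}
An admissible order exists.
\end{lemma}
\begin{proof}
Consider the SRS with the rules $e(U_j)\,\RT \to \LL^{N_j}\,\RT$ and
$\LL^{N_j}\,\RT \to e(V_j)\,\RT$.  It suffices to show that it has no cycle.
Then we can define $w \succ w'$ by $|w| > |w'|$ or $w \to^+ w'$.

In a word $e(U)\,\RT$, each letter of $U$ contributes four distances between
consecutive occurrences of $\RT$, namely $k+p$, $k+h-p$, $k+p$ and $h-p$.  All
of them are below $2k$.  A distance is below $k$ exactly if it ends at a
positive multiple of $4k$.

We mark an index of a word by $2$ if some factor $e(U_i)\,\RT$ ends there, by
$1$ if a factor $\LL^{2k}\,\RT$ ends there, and by $0$ otherwise.  The first
two cases exclude each other.  Consider a rewrite step, and let $\pi$ be the
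index of the final $\RT$ of the rewritten factor.  We claim that after the step
no factor $e(U_i)\,\RT$ starts before $\pi$ and ends at or after $\pi$.
Suppose there is one, and recall that it begins with $\RT$.
\begin{itemize}
\item If the step produced $\LL^{N_j}\,\RT$, then the factor contains
$\LL^{N_j}$.  This is impossible because $N_j \geqslant 2k$.
\item If the step produced $e(V_j)\,\RT$, then the factor contains the last two
occurrences of $\RT$ in $e(V_j)\,\RT$, whose distance is below $k$.  So its
part before $\pi$ is $e(U')$ for a non-empty prefix $U'$ of $U_i$.  One of $U'$
and $V_j$ is thus a suffix of the other.  Both words have a letter from
$\{c_1,\ldots,c_J\}$ at the beginning and nowhere else, so $U' = V_j$.  It
follows that $i = j$ and $U_j = V_j$, which contradicts $\ell_j \neq r_j$.
\end{itemize}
This proves the claim.  The step does not change the suffix starting at $\pi$,
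and a factor $\LL^{2k}\,\RT$ ending after $\pi$ lies in that suffix.  So no
mark after $\pi$ increases.  The mark at $\pi$ drops from $2$ to $1$ or from
$1$ to $0$.  Hence the sequence of marks, read from right to left, decreases
lexicographically.
\end{proof}

For a total order we have to turn the action of \cref{lem:strict} into one with
only two generators.  As in the embeddings of countable groups and ordered
groups into two-generator ones~\cite{NN59,Neu60}, we represent each letter by a
commutator in a wreath product.  The additional constraints here are that code
words contain no inverses and that $\LL^{N_j}$ has to lie between $e(U_j)$ and
$e(V_j)$.

\begin{lemma}
\label{lem:total}
If $I$ has no solution, then a decidable total admissible order exists.
\end{lemma}
\begin{proof}
Let $X_0$ carry the action of \cref{lem:strict}, and let $X = X_0 \times \ZZ$.
The letters of $\UU$ act on the first component, $\iota$ acts trivially, and
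$c_j$ maps $(x,t)$ to $(\ell_j^{-1}(x), t+1)$.  Then $U_j$ maps $(x,t)$ to
$(x,t+1)$, and $V_j$ strictly decreases the first component.  Therefore
\begin{equation}
\label{eq:sandwich}
U_j(\xi) > \xi > V_j(\xi) \qquad\text{for all } \xi \in X.
\end{equation}

Fix $\xi_0 \in X$.  Let $Y$ be the set of all maps $y \colon \ZZ \to X$ that
equal $\xi_0$ at all sufficiently small arguments and are constant on all
sufficiently large arguments.  We compare two such maps at the least argument
where they differ.  This makes $Y$ a computable total order.  Define $\tau$ by
$(\tau y)(n) = y(n+1)$, and let $\varphi_a$ apply the letter $a$ to all
coordinates $n \geqslant 0$.  These are order-preserving bijections of $Y$.
Observe that
\begin{itemize}
\item $\tau\,\varphi_a\,\tau^{-1}\varphi_a^{-1}$ applies $a$ to coordinate $-1$
and fixes all other coordinates, and
\item $\tau^{-1}\varphi_a^{-1}\,\tau\,\varphi_a$ applies $a$ to coordinate $0$
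and fixes all other coordinates.
\end{itemize}
Next we define a bijection $g(s)$ of $Y$ for each $s \in \ZZ$.  We put
$g(0) = \tau$ and $g(m+a) = \varphi_a$ for $1 \leqslant a \leqslant m$, and let
$g(s)$ be the identity for the remaining $0 \leqslant s < h$.  The equation
$g(s+h) = g(s)^{-1}$ determines the other values, so $g$ has period $k$.  If a
word $w$ has $\RT$ exactly at the indices $i_1 < \cdots < i_r$, we write
\[
[w]_s = g(s+i_1) \cdots g(s+i_r).
\]
Then $[uw]_s = [u]_s\,[w]_{s+|u|}$, and $[\LL^N]_s$ is the identity.  With
$p = m + a$ we obtain
\[
[e(a)]_s = g(s)\,g(s+p)\,g(s)^{-1}\,g(s+p)^{-1}.
\]
If $h$ divides $s$, this is one of the two commutators above.  Otherwise it is
the identity.  Indeed, $g(s)$ is then trivial unless $s \bmod h$ lies in
$\{m+1,\ldots,2m\}$.  In that case $(s+p) \bmod h$ lies in
$\{2m+2,\ldots,4m\}$, and so $g(s+p)$ is trivial.

The length of a code word is a multiple of $k$.  Consequently, $[e(U)]_s$
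applies the word $U$ to a single coordinate if $h$ divides $s$, and it is the
identity otherwise.  By \eqref{eq:sandwich}, if $h$ divides $s$ then
\begin{equation}
\label{eq:sandwich2}
[e(U_j)]_s(y) > y > [e(V_j)]_s(y) \qquad\text{for all } y \in Y.
\end{equation}

Fix $y_0 \in Y$ and define $\val(w) \in Y^k$ by
\[
\val(w) = \bigl([w]_{s-|w|}(y_0)\bigr)_{0 \leqslant s < k}.
\]
The order $\succ$ compares words first by length, then by $\val$, and finally
as in a dictionary.  It is total and decidable, and it satisfies the first
condition of \cref{def:admissible}.  For all words $u$ and $w$, component $s$
of $\val(uw)$ is the image of component $s$ of $\val(w)$ under the
order-preserving bijection $[u]_{s-|u|-|w|}$.  This bijection depends on $w$
only through its length, which gives the second condition.

For the third condition, take $w = \RT z$.  Prefixing $\LL^{N_j}$ does not
change $\val(w)$.  The number $s - N_j - |w|$ is divisible by $h$ for exactly
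two values $0 \leqslant s < k$.  By \eqref{eq:sandwich2}, prefixing $e(U_j)$
increases these two components and prefixing $e(V_j)$ decreases them, while the
other components remain the same.
\end{proof}

\section{Combinators}
\label{sec:comb}

We now define the equations of \cref{thm:main}.  Let $n = N_J + 2$.  We call
$x_{N_1},\ldots,x_{N_J}$ the \emph{main} variables and the other variables
among $x_0,\ldots,x_n$ \emph{auxiliary}.  In particular, $x_0$ and
$y = x_{n-1}$ are auxiliary.  The length of a position is called its depth.

For a word $w$ over $\{\LL,\RT\}$ and terms $s$ and $t$, the term
$w\langle s,t\rangle$ has $t$ at position $w$ and $s$ on all side branches:
\begin{align*}
\varepsilon\langle s,t\rangle &= t
&
(\LL w)\langle s,t\rangle &= w\langle s,t\rangle \cdot s
&
(\RT w)\langle s,t\rangle &= s \cdot w\langle s,t\rangle
\end{align*}
Furthermore, $\tree(t_0; t_1,\ldots,t_J)$ denotes the complete binary tree of
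applications of depth $4k$ that has $t_j$ at position $e(c_j)$ for
$1 \leqslant j \leqslant J$, and $t_0$ at all other positions of depth $4k$.
Since code words end with $\LL$, the term $t_0$ occupies every position of
depth $4k$ that ends with $\RT$.

\begin{definition}
Let $b$ be any term that contains exactly the auxiliary variables and no
constants.  We define $P = \tree(P_0; P_1,\ldots,P_J)$ and
$Q = \tree(Q_0; Q_1,\ldots,Q_J)$, where for $1 \leqslant j \leqslant J$
\begin{align*}
P_0 &= \LL^n\langle y, b\rangle
&
P_j &= e(\iota^{d_j}\ell_j)\langle y,\; y\,x_{N_j}\rangle
\\
Q_0 &= x_{N_1} \cdots x_{N_J}
&
Q_j &= e(\iota^{d_j} r_j)\langle x_{N_j},\; y\,x_{N_j}\rangle.
\end{align*}
\end{definition}

Both terms are computable from $I$, and they have the following properties.
\begin{description}
\item[(P1)] The variable $x_{N_j}$ occurs in $P$ exactly once, at position
$e(U_j)\,\RT$.
\item[(P2)] Every auxiliary variable occurs in $P$ at least twice at depth
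greater than $n+1$.
\item[(Q1)] The variable $x_{N_j}$ occurs in $Q$ at position $e(V_j)\,\RT$, and
otherwise only at depth at most $N_j$.
\item[(Q2)] The only auxiliary variable in $Q$ is $y$, and it occurs only at
depth less than $n$.
\end{description}
For (Q1), note that the variables in the copies of $Q_0$ have depth at most
$4k + J \leqslant 8k \leqslant N_j$.  By (P1), (P2) and (Q2), the set $\EE$ of
\cref{thm:main} consists of combinator equations and $\RR$ is a TRS.

\begin{lemma}
\label{lem:dominate}
Let $\succ$ be an admissible order, $\ell \to r \in \RR$, and $w$ the position
of a leaf of $r$.
\begin{enumerate}
\item If the leaf is a variable, then this variable occurs in $\ell$ at a
position $w'$ such that $w'z \succ wz$ for all words $z$.
\item If the leaf is a constant, then $\ell$ has a leaf of depth greater than
$|w|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider $P \to \m{A}\,x_n \cdots x_0$.  A main variable $x_{N_j}$ is located
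at $\LL^{N_j}\RT$ on the right, so we use (P1) and the third condition of
\cref{def:admissible}.  All other leaves on the right have depth at most $n+1$,
so we use (P2) and the first condition.

Consider $\m{B}\,x_{n-1} \cdots x_0 \to Q$.  On the left, $x_{N_j}$ is located
at $\LL^{N_j}\RT$ and $y$ has depth $n$.  The leaves of $Q$ at the positions
$e(V_j)\,\RT$ are covered by the third condition.  By (Q1) and (Q2), all other
leaves are covered by the first.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
For the first item, take the order $\succ$ of \cref{lem:partial}.  Let $\MM$ be
the algebra of non-empty finite multisets of words, ordered by the multiset
extension of $\succ$, with $\m{A}_\MM = \m{B}_\MM = \{\varepsilon\}$ and
\[
M \cdot_\MM M' = \{\LL z \mid z \in M\} \uplus \{\RT z \mid z \in M'\}.
\]
This algebra is well-founded, strictly monotone and strictly simple, so $>_\MM$
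is a simplification order.  The value of a term consists of the words $wz$,
where $w$ is the position of a leaf and $z$ belongs to the value of that leaf.
Let $\ell \to r \in \RR$.  By \cref{lem:dominate}, under any assignment every
word in the value of $r$ is below some word in the value of $\ell$.  Hence
$\RR \subseteq {>_\MM}$.

For the second item, take the order $\succ$ of \cref{lem:total}.  Let $\AA$ be
the algebra on $\{\LL,\RT\}^*$, ordered by $\succ$, with
$\m{A}_\AA = \m{B}_\AA = \varepsilon$ and
\[
z \cdot_\AA z' = \max\{\LL z, \RT z'\}.
\]
It is computable, weakly monotone and strictly simple.  Since $\succ$ is total
and decidable and compares lengths first, the carrier is computably isomorphic
to $(\NN,>)$.  The value of a term is the greatest of the words $wz$, where $w$
is the position of a leaf and $z$ is the value of that leaf.  So
\cref{lem:dominate} gives $\RR \subseteq {>_\AA}$, and \cref{thm:wpo} applies.

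For the third item, assume that a ground-total reduction order $>$ orients
$\EE$.  The variable $x_0$ occurs at least twice in $P$ and does not occur in
$Q$.  By \cref{lem:basic} we therefore have $\RR \subseteq {>}$.  Let $t_0$ be
the ground term obtained from $P$ by replacing every variable with $\m{B}$.  We
claim that
\begin{equation}
\label{eq:step}
(e(\ell_j)\,\RT)\langle \m{B}, t\rangle > (e(r_j)\,\RT)\langle \m{B}, t\rangle
\qquad\text{for all $j$ and all ground terms } t \geqslant t_0.
\end{equation}
Let $\sigma$ map $x_{N_j}$ to $t$ and all other variables to $\m{B}$.  Since
$\m{A}\,\m{B} > \m{B}$, the two rules can be chained:
\[
P\sigma
> \m{A}\,\m{B}\,(x_{n-1}\sigma) \cdots (x_0\sigma)
> \m{B}\,(x_{n-1}\sigma) \cdots (x_0\sigma)
> Q\sigma.
\]
Write $P\sigma = C[(e(\ell_j)\,\RT)\langle \m{B}, t\rangle]$, where the hole of
$C$ is at position $u = e(c_j\,\iota^{d_j})$.  We compare $P\sigma$ and
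$Q\sigma$ along the path from the root to $u$.
\begin{itemize}
\item By (P1), each subterm of $P\sigma$ that branches off the path is a
subterm of $t_0$.  So it is at most $t$.
\item Each subterm of $Q\sigma$ that branches off the path either contains
$Q_0\sigma$ or, within $Q_j\sigma$, equals $t$.  So it is at least $t$.
\item The subterm of $Q\sigma$ at $u$ is $e(r_j)\langle t, \m{B}\,t\rangle$.
As $t \geqslant \m{B}$, it is at least
$(e(r_j)\,\RT)\langle \m{B}, t\rangle$.
\end{itemize}
Closure under contexts now yields
\[
C[(e(\ell_j)\,\RT)\langle \m{B}, t\rangle]
= P\sigma > Q\sigma \geqslant
C[(e(r_j)\,\RT)\langle \m{B}, t\rangle].
\]
Cancelling $C$ by \cref{lem:basic} proves \eqref{eq:step}.

For a word $w$ over the alphabet of $\UU$, put
$\widehat{w} = (e(w)\,\RT)\langle \m{B}, t_0\rangle$.  Consider a step from
$w = w_1 \ell_j w_2$ to $w' = w_1 r_j w_2$.  Since code words begin with $\RT$,
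we can write $e(w_2)\,\RT = \RT z$.  Applying \eqref{eq:step} to
$t = z\langle \m{B}, t_0\rangle \geqslant t_0$ inside the context
$e(w_1)\langle \m{B}, \Box\rangle$ gives $\widehat{w} > \widehat{w'}$.  Hence
$\UU$ has no cycle.  By \cref{lem:strict}, the instance $I$ has no solution.
\end{proof}

The difficulty lies entirely in the interaction of the two equations.  To see
this, order words by length and then as in a dictionary.  Since code words
begin with $\RT$, either inequality in the third condition of
\cref{def:admissible} can be obtained by choosing the order of the two letters.
The proof of \cref{lem:dominate} uses only one of these inequalities for each
rule.  So, for every $I$, each rule of $\RR$ alone is contained in a
ground-total WPO.  Endrullis, Ferreira and van Raamsdonk~\cite{EFR26} recently
proved that total termination is preserved by disjoint unions of countable
TRSs.  For our two rules, which share only the application symbol, it is
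undecidable whether it is preserved.

Finally, we point out what the construction does not show.  The equations are
untyped, their number of arguments grows with $I$, and the equation of $\m{B}$
both erases and duplicates variables.  The proof also uses one equation in each
direction.  It therefore does not settle the problem for a single equation, for
non-erasing equations only, for sets that are required to contain $\m{S}$ and
$\m{K}$, or for the variant in which all equations must be oriented from left
to right.

\begin{thebibliography}{99}

\bibitem{BP10}
P.~C. Bell and I.~Potapov.
On the undecidability of the identity correspondence problem and its
applications for word and matrix semigroups.
\emph{International Journal of Foundations of Computer Science},
21(6):963--978, 2010.

\bibitem{BR20}
A.~Bhayat and G.~Reger.
A Knuth--Bendix-like ordering for orienting combinator equations.
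In \emph{Proc.\ 10th IJCAR}, volume 12166 of \emph{LNCS}, pages 259--277, 2020.

\bibitem{CR16}
A.~Clay and D.~Rolfsen.
\emph{Ordered Groups and Topology}.
American Mathematical Society, 2016.

\bibitem{Der82}
N.~Dershowitz.
Orderings for term-rewriting systems.
\emph{Theoretical Computer Science}, 17(3):279--301, 1982.

\bibitem{EFR26}
J.~Endrullis, M.~C.~F. Ferreira, and F.~van Raamsdonk.
On the modularity of total termination.
arXiv:2612.24581, 2026.

\bibitem{FZ96}
M.~C.~F. Ferreira and H.~Zantema.
Total termination of term rewriting.
\emph{Applicable Algebra in Engineering, Communication and Computing},
7(2):133--162, 1996.

\bibitem{GMOZ97}
A.~Geser, A.~Middeldorp, E.~Ohlebusch, and H.~Zantema.
Relative undecidability in the termination hierarchy of single rewrite rules.
In \emph{Proc.\ TAPSOFT 1997}, volume 1214 of \emph{LNCS}, pages 237--248,
1997.

\bibitem{MZ97}
A.~Middeldorp and H.~Zantema.
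Simple termination of rewrite systems.
\emph{Theoretical Computer Science}, 175(1):127--158, 1997.

\bibitem{Neu60}
B.~H. Neumann.
Embedding theorems for ordered groups.
\emph{Journal of the London Mathematical Society}, 35:503--512, 1960.

\bibitem{NN59}
B.~H. Neumann and H.~Neumann.
Embedding theorems for groups.
\emph{Journal of the London Mathematical Society}, 34:465--479, 1959.

\bibitem{Pos46}
E.~L. Post.
A variant of a recursively unsolvable problem.
\emph{Bulletin of the American Mathematical Society}, 52:264--268, 1946.

\bibitem{SH26a}
T.~Saito and N.~Hirokawa.
Unifying semantic path order and weighted path order.
arXiv:2605.29393, 2026.

\bibitem{SH26b}
T.~Saito and N.~Hirokawa.
Semantic path orders are generalized weighted path orders.
arXiv:2610.39536, 2026.

\bibitem{YKS15}
A.~Yamada, K.~Kusakari, and T.~Sakabe.
A unified ordering for termination proving.
\emph{Science of Computer Programming}, 111:110--134, 2015.

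\bibitem{Zan95}
H.~Zantema.
Total termination of term rewriting is undecidable.
\emph{Journal of Symbolic Computation}, 20(1):43--60, 1995.

\end{thebibliography}

\end{document}
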